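\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\cells}{\mathsf{cells}}
\newcommand{\keys}{\mathsf{keys}}
\newcommand{\probes}{\mathsf{probes}}
\newcommand{\mask}{\mathsf{mask}}
\newcommand{\Test}{\textnormal{\texttt{Test}}}
\newcommand{\prone}{\textnormal{\texttt{PRONE}}}
\allowdisplaybreaks

\title{Constant and Sublogarithmic Approximations for $k$-Means\\ in Input-Sparsity Time}
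\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Henzinger, Hu, V\"otsch and Waingarten showed that $n$ points, given as a matrix $X$ with $\nnz(X)$ non-zero entries, can be clustered in time $O(\nnz(X)+n\log n)$ with approximation ratio $\widetilde O(k^4)$ for $k$-means. They asked how good the ratio can be at this speed. In the same running time, we obtain ratio $O(\log k/\log\log k)$ for arbitrary $k$, and a constant ratio $O(1/\varepsilon)$ whenever $k\le n^{1-\varepsilon}$. Both bounds come from one tradeoff: for every $c\ge1$, an $O(c)$-approximation, including the assignment of every point to a center, can be computed in time $O(\nnz(X)+n\log n+k^{1+1/c})$. This bound hides no logarithmic factors and does not depend on the aspect ratio. A main ingredient is a nonlinear sketch that preserves distances within a limited range of scales and is evaluated with $O(1)$ word operations per non-zero entry. We show that clustering needs only a constant number of such sketches per point on average.
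\end{abstract}

\section{Introduction}

The $k$-means problem asks for $k$ centers, and an assignment of $n$ given points in $\R^d$ to these centers, minimizing the sum of squared distances. When $k$ is large, even comparing every point with every center is expensive. The $k$-means++ algorithm~\cite{AV07}, for example, spends $\Theta(ndk)$ time to achieve its $O(\log k)$ approximation ratio.

Charikar, Henzinger, Hu, V\"otsch and Waingarten~\cite{CHH23} showed that a multiplicative guarantee is possible in the time it takes to read the input and sort $n$ numbers. Their algorithm \prone{} runs in expected time $O(\nnz(X)+n\log n)$, where $\nnz(X)\le nd$ counts the non-zero entries of the dataset, and has ratio $O(k^4\log k)$. Their paper ends with the following problem.
\begin{quote}
How well can $k$-means be approximated in time $O(nd+n\log n)$?
\end{quote}
The known fast algorithms fall into three groups. Below, $\Delta$ is the aspect ratio of the dataset.
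\begin{enumerate}[label=\Alph*.]
\item \textbf{One-dimensional projections}~\cite{CHH23}. {\bf Plus:} The running time is $O(\nnz(X)+n\log n)$, including the assignment. {\bf Minus:} The ratio is polynomial in $k$. A coreset improves the centers to ratio $O(\log k)$ in additional time $\mathrm{poly}(kd)\log n$, but this step does not assign the input points to the new centers.

\item \textbf{Accelerated seeding}~\cite{CLN20,DSS24,SAJ26}. {\bf Plus:} Tree embeddings give a ratio polylogarithmic in $k$ in time $\widetilde O(nd\log\log\Delta)$~\cite{DSS24}, and rejection sampling gives centers with ratio $O(\log k)$. {\bf Minus:} The running times carry extra factors on the input size, or terms that depend on the geometry of the dataset.

\item \textbf{Locality-sensitive hashing (LSH) and spanners}. {\bf Plus:} These give constant ratios. Improving on Dupr\'e la Tour and Saulpic~\cite{DS24}, Jiang, Jin, Lou and Lu~\cite{JJLL25} obtain ratio $O(c)$ in time $\widetilde O(dn^{1+1/c}\log\Delta)$ for constant $c$. Using coresets, they obtain ratio $O(1/\varepsilon)$ in time $\widetilde O(nd)$ for $k\le n^{1-\varepsilon}$. The nearly linear time graph algorithm of Forster, Nazari, Rao and Skarlatos~\cite{FNRS26} can likewise be run on a Euclidean spanner~\cite{HIS13}. {\bf Minus:} Polylogarithmic factors arise in the dimension reduction, in the spanner or coreset, and in the clustering step.
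\end{enumerate}
To our knowledge, $\widetilde O(k^4)$ has remained the best ratio for general $k$ in time $O(\nnz(X)+n\log n)$.

\paragraph{Theoretical Results.}
We obtain the approximation quality of Group C at the speed of Group A. For any $c\ge1$, our algorithm computes an $O(c)$-approximation in time $O(\nnz(X)+n\log n+k^{1+1/c})$. In particular, time $O(\nnz(X)+n\log n)$ suffices for the following.
\begin{itemize}
\item For arbitrary $k$, the ratio is $O(\log k/\log\log k)$. This is an exponential improvement over \prone{}, and it is asymptotically smaller than the ratio of $k$-means++.
\item For $k\le n^{1-\varepsilon}$, the ratio is $O(1/\varepsilon)$.
\end{itemize}
These guarantees are for the assignment that the algorithm outputs. They extend to sums of $z$-th powers of distances for every fixed $z\ge1$. The shape of the tradeoff is the one in~\cite{JJLL25}. Our contribution is to achieve it with no logarithmic overhead on any of the three terms.

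\paragraph{Related Work.}
We build on several known ideas. We use the Lagrangian relaxation and the rounding of two solutions of Jain and Vazirani~\cite{JV01}. For a given price per center, we open centers in order of the radii of Mettu and Plaxton~\cite{MP03}, estimated by sampling as in~\cite{Mey01,BCIS05} with a bitmap counter in the style of~\cite{FM85}. The closest precedent for this part is the parallel algorithm of Cohen-Addad, Kuhn and Parsaeian~\cite{CKP25}, which also runs the Jain--Vazirani framework on an LSH graph and lets regions of small radius take precedence over their neighbors. Our search for the price adapts the sieve of Khuller and Matias~\cite{KM95} and the net-and-prune method of Har-Peled and Raichel~\cite{HR15}.

Short sketches for a single distance scale appear in~\cite{KOR00}. Ours uses random Fourier features~\cite{RR07}, and its evaluation is related to the mailman algorithm~\cite{LZ09}. Up to constants, our hashing scheme has the parameters of known near neighbor structures~\cite{AI06,ALRW17}; it is designed to be evaluated by table lookups. It partitions space by correlated sampling, as in~\cite{KORW08}, and its analysis uses a variant of the Poisson matching lemma of Li and Anantharam~\cite{LA21}.

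\section{Overview of Our Algorithm and Proof Techniques}

The algorithm has three steps.
\begin{enumerate}
\item Run \prone{} to estimate the optimal cost within a factor $\mathrm{poly}(n)$.
\item Search for a price $f$ per center such that a facility location routine \Test{} opens at most $k$ centers at price $2f$, but does not do so at price $f$.
\item Assign the points to the centers found at these prices, and combine the two solutions.
\end{enumerate}

\begin{theorem}\label{thm:main}
Given $n$ points $X\subset\R^d$, an integer $k\le n$ and a number $c\ge1$, the algorithm runs in time $O(\nnz(X)+n\log n+k^{1+1/c})$. With probability at least $0.9$, it outputs centers and an assignment that form an $O(c)$-approximation for $k$-means. The hidden constants are absolute.
\end{theorem}

Taking $c=\log k/\log\log k$ and $c=1/\varepsilon$ gives the two bounds announced above.

\begin{corollary}
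In time $O(\nnz(X)+n\log n)$ and with probability at least $0.9$, one can achieve ratio $O(\log k/\log\log k)$ for every $k\ge4$, and ratio $O(1/\varepsilon)$ for every $k\le n^{1-\varepsilon}$.
\end{corollary}

\subsection{Sketching a Few Scales in Linear Time}

The usual first step, a random projection to $O(\log n)$ dimensions, takes $O(\nnz(X)\log n)$ time, which we cannot afford. Suppose, however, that we only care about distances within a polylogarithmic range. Then $O(\log\log n)$ bits per output coordinate are enough. We compute such a sketch of a point $x$ in time $O(\nnz(x)+\log n)$, by handling all output coordinates at once with bitwise operations. Hashing the sketch is then cheaper still, because blocks of $\Theta(\log n/\log\log n)$ coordinates can be processed by table lookups.

\subsection{Clustering with Few Sketches per Point}

A clustering may involve $\Theta(\log n)$ scales, while we can afford only $O(1)$ sketches per point on average. The problem appears three times. Inside \Test{}, small radii matter only in dense regions, which a sparse sample detects. During the search for $f$, each round sets aside a constant fraction of the remaining points, in expectation, because they are isolated or nearly duplicated. During the assignment, each point starts looking for its center at the scale of the average cost, and few points lie far above that scale.

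The approximation analysis has a separate difficulty. We cannot repeat the hashing $\log n$ times, so some close pairs are missed. We make sure that \emph{very} close pairs are never missed. A miss inside an optimal cluster then involves a point that pays noticeably in the optimal solution, and we charge the damage to that point.

\section{Preliminaries}\label{sec:prelims}

The dataset $X$ is a list of $n$ points, given by their non-zero entries; equal points count as different elements. As in~\cite{CHH23}, we assume $d\le\nnz(X)$. We write $\|\cdot\|$ for the Euclidean norm and $t^+=\max\{t,0\}$.

\begin{definition}[$(k,z)$-Clustering]
A solution consists of at most $k$ centers in $\R^d$ and a map $a$ from $X$ to the centers. Its cost is $\sum_{x\in X}\|x-a(x)\|^z$, and $\opt$ is the minimum cost. The case $z=2$ is $k$-means.
\end{definition}

We fix $z\ge1$ and let hidden constants depend on $z$. We use $(s+t)^z=O(s^z+t^z)$ without comment. The one clustering result that we import is the following.

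\begin{theorem}[{\cite[Theorems 4.3 and 5.1]{CHH23}}]\label{thm:prone}
In expected time $O(\nnz(X)+n\log n)$, \prone{} partitions $X$ into at most $k$ clusters. With probability at least $0.8$, assigning each cluster to its mean costs $O(k^{2z}\log 2k)\cdot\opt$.
\end{theorem}

For bounded $n$ this already gives a constant ratio, so we assume throughout that $n$ is sufficiently large.

\paragraph{Model.}
Arithmetic on reals (including floors, $z$-th powers and $z$-th roots) and sampling from standard distributions take unit time. A dictionary operation takes expected constant time. We also use bitwise operations and table lookups on words of $O(\log n)$ bits. Only these words are used for packing; we never encode several numbers in one real. After storing the norms and a dictionary of the entries, we can compute $\|x-y\|$ from $\langle x,y\rangle$ in expected time $O(\nnz(x)+1)$.

\paragraph{Parameters.}
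We set
\[
\ell=\lceil\log_2 n\rceil,\qquad \theta=\ell^{-2},\qquad \eta=2^{-\ell^{1/8}},\qquad \delta=\frac1{6z+18},\qquad \Gamma=\max\{n\ell/k,\;k^{1/c}\}.
\]
Thus $\ell\le\Gamma\le n\ell$, and $\eta$ is smaller than every fixed power of $1/\ell$. The \emph{weight} of a point is $w(x)=\nnz(x)+\ell$, and $w(Y)=\sum_{x\in Y}w(x)$. Our time budget is $O(T)$, where
\[
T=w(X)+k\Gamma=O(\nnz(X)+n\log n+k^{1+1/c}).
\]
Bounding a minimum by a weighted geometric mean gives
\begin{equation}\label{eq:budget}
\min\{k\ell^{2z+5},\,n\ell^{1/8}\}\cdot\Gamma^\delta\le (T\ell^{2z+5})^\delta\,(T\ell^{-7/8})^{1-\delta}\le T/\sqrt\ell .
\end{equation}

\paragraph{A Reference Solution.}
For the analysis, take an optimal partition and move the center of each cluster $P$ to its nearest member $\gamma_P\in P$. For $x\in P$ let $e(x)=\|x-\gamma_P\|$. Put $\OPT_P=\sum_{x\in P}e(x)^z$ and $\OPT=\sum_P\OPT_P$. Then $\opt\le\OPT\le2^z\opt$.

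\subsection{Sketches and Hashing}

We state our two tools here and prove them in Section~\ref{sec:ds}. Let $m$ be a sufficiently large even multiple of $\ell$, with $m=O(\ell)$. For $v\in\R^m$ write $|v|_m=\|v\|/\sqrt m$.

\begin{definition}
A \emph{sketch} of $Y\subseteq X$ with \emph{range} $\beta$ is a map $\psi:Y\to[\frac14,\frac34]^m$ with $O(\log\ell)$ bits per coordinate. It \emph{serves} a radius $r$ if $\ell r\le\beta\le\ell^{30}r$ and, for all $x,y\in Y$,
\begin{equation}\label{eq:serve}
\tfrac1{14}\min\{\|x-y\|,\beta\}-\theta r\;\le\;\beta\,|\psi(x)-\psi(y)|_m\;\le\;\|x-y\|+\theta r .
\end{equation}
\end{definition}

\begin{lemma}[Sketching]\label{lm:sketch}
For every $\beta>0$ there is a random sketch of $X$ with range $\beta$ that, with probability at least $1-n^{-2}$, serves all radii in $[\beta/\ell^{30},\beta/\ell]$. After $O(\sqrt n)$ preprocessing time, any requested value $\psi(x)$ is computed in expected time $O(w(x))$.
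\end{lemma}

The algorithm draws $O(\ell^2)$ sketches. We analyze it as though each were drawn conditioned on success, which changes all probabilities by $o(1)$.

\begin{lemma}[Hashing]\label{lm:hash}
There is a number $1\le D=O(\sqrt{\ell/\log\Gamma})$ for which the following holds. Given a sketch of $Y$ that serves $r$, we can draw in time $O(\sqrt n)$ a \emph{hashing scheme at radius $r$}. It gives each $x\in Y$ a set $\cells(x)$ containing a \emph{home cell} $u(x)$, and it gives each cell $u$ two sets with $u\in\probes(u)\subseteq\keys(u)$. Call $x$ and $y$ \emph{adjacent} if a cell of $x$ and a cell of $y$ have a common key. For all $x,y\in Y$:
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=*]
\item If $\|x-y\|\le\theta r$, then $u(y)\in\cells(x)$. If $x$ and $y$ have a common cell, then $\|x-y\|\le r$.
\item The points within distance $\theta r$ of $x$ have, together, $O(1)$ distinct cells in expectation.
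\item If $\|x-y\|\le r$, then $\probes(u(x))$ intersects $\keys(u(y))$ with probability at least $1-\eta$.
\item If $x$ and $y$ are adjacent, then $\|x-y\|\le Dr$.
\end{enumerate}
Given $\psi(x)$, the cells of $x$ can be listed, home cell first, in time $O(\log^2\ell)$ each. Listing $\probes(u)$ takes time $O(\ell^{1/4})$, and listing $\keys(u)$ takes time $O(\ell^{1/4}\Gamma^\delta)$. These bounds allow for a dictionary operation on each listed item.
\end{lemma}

Note that $D=O(\sqrt\ell)$. Also $D=O(\sqrt c)$, because $\Gamma\ge\sqrt n$ if $k\le\sqrt n$, and $\Gamma\ge n^{1/(2c)}$ otherwise. Points with a common cell are adjacent, so every point is adjacent to itself.

\section{Approximation Guarantees from a Price per Center}\label{sec:apx}

In this section we prove the following generalization of Theorem~\ref{thm:main}.

\begin{theorem}[Theorem~\ref{thm:main} for general $z\ge1$]\label{thm:general}
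For fixed $z\ge1$ and any $c\ge1$, an $O(c^{z/2})$-approximate solution to $(k,z)$-clustering can be computed in time $O(T)$ with probability at least $0.9$.
\end{theorem}

We first describe the routine $\Test(f)$ for a price $f>0$. Let $R=f^{1/z}$. \emph{Level} $i\in\{0,\dots,\ell\}$ has radius $r_i=(f/2^i)^{1/z}$, so that $2^i$ points at distance $r_i$ from their center cost exactly $f$. Level $i$ is \emph{shallow} if $2^i\le\ell^4$, and \emph{deep} otherwise. The routine is given a sketch of $X$ serving $[R/\ell^4,R]$, an interval that contains all shallow radii. Let $M=O(\ell)$ be a sufficiently large multiple of $\ell$.

\begin{enumerate}
\item \textbf{Masks.} For each $x$, let $\mask_0(x)$ be a string of $M$ ones. Let $\mask_{i+1}(x)$ be the bitwise AND of $\mask_i(x)$ and a fresh uniformly random string. Put $X_i=\{x:\mask_i(x)\ne0\}$, so that $X=X_0\supseteq X_1\supseteq\cdots$. A point is \emph{deep} if it belongs to $X_i$ for a deep level $i$.

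\item \textbf{Graphs.} For each level $i$, draw a hashing scheme at radius $r_i$, using the given sketch if $i$ is shallow and a fresh sketch otherwise. Its adjacency graph $G_i$ is defined on all of $X$, independently of the masks, but we evaluate it only on $X_i$. List the cells of the points of each $X_i$. If there are more than $k\ell^{2z+3}$ distinct cells over all levels, \emph{abort}.

\item \textbf{Nominees.} For $x\in X_i$, let $N_i(x)$ be its set of neighbors in $X_i$. Call $x$ \emph{heavy at level $i$} if the bitwise OR of $\mask_i$ over $N_i(x)$ has at least $M/4$ ones. At each level, greedily choose a maximal set of heavy points whose sets $N_i(x)$ are disjoint. For each chosen $x$, pick a uniformly random position among the ones of its OR, and \emph{nominate} the first point of $N_i(x)$ whose mask has a one there.

\item \textbf{Centers.} Go through the nominees in order of decreasing level. Open a nominee of level $i$ as a center unless it is adjacent in $G_i$ to an earlier center or to a point that is heavy at a level greater than $i$. (All such points lie in $X_i$.) Let $K$ be the number of centers.

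\item \textbf{Sites.} Each center $p$ is a \emph{site} of radius $r(p)=0$. For each level $i$ and each cell that is home to a point heavy at that level, one such point $p$ is a site of radius $r(p)=r_i$. A point that qualifies several times keeps its smallest radius.
\end{enumerate}

We record three consequences. First, there are at most $\min\{n,2k\ell^{2z+3}\}$ sites, because the heavy points chosen at one level have different home cells.

Second, by maximality, a point heavy at level $i$ is within three edges of $G_i$ from a nominee. It is therefore within four edges of a center or of a point heavy at a greater level. By (H4) and induction, it has a center within distance $4D\sum_{j\ge i}r_j=O(Dr_i)$. Thus each site $p$ has an \emph{owner}, a center within distance $O(D)\,r(p)$.

Third, define the \emph{reach} of a point $x$ by
\[
\rho(x)=\min_{\text{sites }p}\ \max\{r(p),\|x-p\|\}.
\]
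By (H1),
\begin{equation}\label{eq:reach}
\rho(x)\le\|x-h\|+r_i\qquad\text{whenever $h$ is heavy at level $i$.}
\end{equation}
Every point is heavy at level $0$, so $\rho(x)\le R$. Also, $\rho(x)$ is at most the distance from $x$ to any center.

We say that the call \emph{accepts} if it does not abort and $K\le k$. Theorem~\ref{thm:general} follows from three lemmas.

\begin{lemma}[One Price]\label{lm:test}
There are a constant $C$ and a function $\epsilon$, with $\sum_{j\in\Z}\epsilon(2^jf)\le0.01$ for all $f>0$, such that the following holds whenever $\OPT>0$. With probability at least $1-\epsilon(f)-O(1/\ell)$, the call $\Test(f)$ is \emph{good}, meaning that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item there are at most $n/\ell^2$ deep points, and their weight is at most $w(X)/\ell^2$;
\item if it aborts, then $f<\OPT/k$;
\item if it does not abort, then $(K-k)f\le C\cdot\OPT$ and $\sum_x\rho(x)^z\le C\,(\OPT+f+(k-K)^+f)$.
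\end{enumerate}
\end{lemma}

\begin{lemma}[Search]\label{lm:search}
Given $f_0>0$ and a positive integer $J=O(\ell)$, there is a procedure with expected running time $O(T)$ that calls \Test{} at $O(\log\ell)$ distinct prices $2^jf_0$, starting with $2^Jf_0$. If this first call accepts, it finds a price $f$ such that $\Test(2f)$ accepted, and either $f=f_0$ or $\Test(f)$ was called and did not accept.
\end{lemma}

\begin{lemma}[Assignment]\label{lm:assign}
Given the output of a good call $\Test(f)$ that did not abort, we can assign all points to its centers at expected cost $O(D^z)\,(f+\sum_x\rho(x)^z)$. This takes time $O(T)$ with probability at least $0.99$.
\end{lemma}

The bound in Lemma~\ref{lm:test} does not involve $D$. We pay for the distortion of the hashing only once, in Lemma~\ref{lm:assign}.

\begin{proof}[Proof of Theorem~\ref{thm:general} assuming Lemmas~\ref{lm:test}, \ref{lm:search} and~\ref{lm:assign}]
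Run \prone{} and compute the cost $U$ of its solution; the means have at most $\nnz(X)$ non-zero entries in total. If $U=0$, we are done. With probability at least $0.8$ we have $\opt\le U\le n^{2z+1}\opt$, and we assume this. Set $f_0=U/n^{2z+2}\le\OPT/k$, let $J$ be minimal with $2^Jf_0\ge nU$, and apply Lemma~\ref{lm:search}.

Each call uses fresh randomness, so Lemma~\ref{lm:test} applies to it conditionally on the past. No price is repeated, so all calls are good with probability at least $0.99-o(1)$. Assume that they are. Since $nU>C\cdot\OPT$, the first call accepts by (b) and (c), and the search returns a price $f$.

Let $A$ be the solution that Lemma~\ref{lm:assign} gives for the call at price $2f$. It has $K_A\le k$ centers, and
\[
\E[\cost(A)]=O(D^z)\,\bigl(\OPT+f+(k-K_A)f\bigr).
\]
If $f=f_0$ or $\Test(f)$ aborted, then $kf\le\OPT$, and we output $A$.

Otherwise the call at price $f$ gives a solution $B$ with $K_B>k$ centers. By (c), we have $f\le(K_B-k)f\le C\cdot\OPT$, and so $\E[\cost(B)]=O(D^z)\OPT$. We combine $A$ and $B$ as in~\cite{JV01}, using the two assignments in place of nearest neighbor computations. Write $\dist_A(x)$ and $\dist_B(x)$ for the distances from $x$ to its two assigned centers. In each nonempty cluster of $A$, find the point $x^*$ minimizing $\dist_A+\dist_B$ and mark its center in $B$. Mark further centers of $B$ until exactly $K_A$ are marked. Keep the marked centers and a uniformly random set of $k-K_A$ unmarked ones. Each center of $B$ is dropped with probability at most $q=(K_B-k)/(K_B-K_A)$.

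If the center of $x$ in $B$ is dropped, reassign $x$ to the center marked for its cluster in $A$. The distance to this center is at most
\[
\dist_A(x)+\dist_A(x^*)+\dist_B(x^*)\le2\,\dist_A(x)+\dist_B(x).
\]
Since $q\le1$ and $q(k-K_A)\le K_B-k$, the expected cost is
\[
O\bigl(\E[\cost(B)]+q\,\E[\cost(A)]\bigr)=O(D^z)\bigl(\OPT+(K_B-k)f\bigr)=O(D^z)\,\OPT .
\]

Recall that $D=O(\sqrt c)$. By Markov's inequality for the time and for the cost, with probability at least $0.7$ the run produces an $O(c^{z/2})$-approximation and evaluates its cost within time $O(T)$. We make two independent runs, stop each at this time limit, and return the better result.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:test}}

Each bit of $\mask_i(x)$ equals one with probability $2^{-i}$, so $\Pr[x\in X_i]\le M2^{-i}$. A point is therefore deep with probability $O(\ell^{-3})$, and (a) fails with probability $O(1/\ell)$ by Markov's inequality.

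Call $y$ \emph{loose} if there is a level $i$ with $y\in X_i$ and $e(y)>\theta r_i$. Let $Z_P$ be the set of loose points of the reference cluster $P$. It depends only on the masks. As the sets $X_i$ are nested, it suffices to consider the smallest $i$ with $e(y)>\theta r_i$, for which $2^{-i}=r_i^z/f\le\theta^{-z}e(y)^z/f$. Hence
\begin{equation}\label{eq:loose}
\E|Z_P|\le M\theta^{-z}\,\OPT_P/f .
\end{equation}
Apply (H2) to each $\gamma_P$ and to each loose point. The expected number of cells over all levels is then $O(\ell)(k+M\theta^{-z}\OPT/f)$. This is $O(k\ell^{2z+2})$ if $f\ge\OPT/k$, so (b) fails with probability $O(1/\ell)$.

For (c), we analyze the routine as though it never aborted. The plan is to show that almost every center serves a reference cluster of its own, and that each remaining cluster contributes only $O(f+\OPT_P)$.

\paragraph{The Level of a Cluster.}
Let $i_P$ be the largest $i\ge1$ such that at least $2^{i+1}$ points of $P$ satisfy $e(x)\le r_i/2$, and let $i_P=0$ if there is none. Fewer than $2^{i_P+2}$ points of $P$ satisfy $e(x)\le r_{i_P+1}/2$, and each other point pays at least $2^{-z-i_P-1}f$. Therefore
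\begin{equation}\label{eq:size}
|P|\le2^{i_P}\bigl(4+2^{z+1}\OPT_P/f\bigr).
\end{equation}
Call $P$ \emph{covered} if some $h\in P$ with $e(h)\le r_{i_P}/2$ is heavy at level $i_P$. By \eqref{eq:reach} and \eqref{eq:size},
\begin{equation}\label{eq:covered}
\sum_{x\in P}\rho(x)^z\le\sum_{x\in P}\bigl(e(x)+2r_{i_P}\bigr)^z=O(f+\OPT_P)\qquad\text{if $P$ is covered.}
\end{equation}

Let $Q_P$ consist of the $2^{i_P}$ points of $P$ nearest to $\gamma_P$. Let $\mathcal E$ be the following event: for every level $i$ and every set $S$ of at least $2^{i-1}$ points that is a set $Q_P$ or a full neighborhood in $G_i$, the OR of $\mask_i$ over $S$ has at least $M/4$ ones. These $O(n\ell)$ sets are independent of the masks. The bits of each OR are independent, and each equals one with probability at least $1-e^{-1/2}>0.39$. A Chernoff bound gives $\Pr[\mathcal E]\ge1-1/n$.

\begin{claim}\label{cl:cover}
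The probability that $\mathcal E$ holds and $P$ is not covered is at most $2\eta$, and it is zero if $\OPT_P<\theta^zf$. Under $\mathcal E$, every $P$ satisfies $\sum_{x\in P}\rho(x)^z=O(\theta^{-z})(f+\OPT_P)$.
\end{claim}

\begin{proof}
Write $i=i_P$ and $Q=Q_P$. If $i=0$, then $\gamma_P$ is heavy and $P$ is covered, so let $i\ge1$. Under $\mathcal E$, the set $Q\cap X_i$ is nonempty. Its first point $h$ is determined by the masks. Since $Q$ has diameter at most $r_i$, (H3) and Markov's inequality show that $h$ is adjacent to at least half of $Q$ with probability at least $1-2\eta$. In that case $\mathcal E$ makes $h$ heavy, because points outside $X_i$ contribute nothing to the OR.

Next, suppose that $j\le i$ and that $Q$ lies within distance $\theta r_j$ of $\gamma_P$. By (H1), $Q$ is a clique in $G_j$, so under $\mathcal E$ it contains a point heavy at level $j$. If this condition fails for $j=i$, then at least $2^i$ points of $P\setminus Q$ have $e(x)>\theta r_i$, and so $\OPT_P\ge\theta^zf$. This proves the first statement.

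For the second, take $j=(i-\lceil z\log_2(1/\theta)\rceil)^+$, so that $r_j\le2r_i/\theta$. Either $j=0$, or $\theta r_j\ge r_i$ and the condition holds. In both cases $Q$ contains a point heavy at level $j$. We conclude as in \eqref{eq:covered}, with $r_j$ in place of $r_i$.
\end{proof}

\paragraph{Counting Centers.}
A center $y\in P$ opened at level $i$ is \emph{proper} if $e(y)\le r_i/2$, and \emph{stray} otherwise. Call $P$ \emph{served} if it contains a proper center opened at a level $i\ge i_P$.

Say that two distinct points of $Z_P\cup\{\gamma_P\}$ form a \emph{missed pair} if, at some level $i$, they are within distance $r_i$ but their home cells have no common key. Let $m_P$ be the number of missed pairs. There are at most $|Z_P|^2$ pairs in all. Conditioning on the masks and using (H3) and Jensen's inequality, we get
\begin{equation}\label{eq:missed}
\E\sqrt{m_P}\le\sqrt{(\ell+1)\eta}\;\E|Z_P| .
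\end{equation}

\begin{claim}\label{cl:proper}
The number of proper centers in $P$ is at most $\mathbf 1[P\text{ served}]+\mathbf 1[P\text{ not covered}]+3\sqrt{m_P}$.
\end{claim}

\begin{proof}
Let the \emph{anchor} of $y\in P$ be $y$ itself if $y$ is loose, and $\gamma_P$ otherwise. If $y\in X_i$, then by (H1) the level-$i$ home cell of its anchor is a cell of $y$. Hence, if two points of $P\cap X_i$ lie within $r_i/2$ of $\gamma_P$ and are not adjacent in $G_i$, then their anchors are distinct and form a missed pair.

This applies to any two proper centers in $P$, at the level of the later one. If there are $t\ge1$ proper centers, it follows that $\binom t2\le m_P$, and so $t\le1+\sqrt{2m_P}$. This suffices unless $P$ is covered and not served. In that case a proper center $y$ was opened at a level $i<i_P$. By the opening rule, $y$ is not adjacent in $G_i$ to the heavy point that covers $P$. So $m_P\ge1$, and $1+\sqrt{2m_P}\le3\sqrt{m_P}$.
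\end{proof}

We collect all losses caused by the hashing in the quantity
\[
F=3f\sum_P\sqrt{m_P}\;+\;\theta^{-z}\sum_{P\text{ not covered}}(f+\OPT_P).
\]
By \eqref{eq:loose}, \eqref{eq:missed} and Claim~\ref{cl:cover}, we have $\E[F\cdot\mathbf 1_{\mathcal E}]\le\ell^{O(1)}\sqrt\eta\,\OPT\le\OPT/\ell$. Thus, with probability $1-O(1/\ell)$, the event $\mathcal E$ holds and $F\le\OPT$.

\paragraph{The Quality of the Nominees.}
For $y\in P$ and a level $i$, define a penalty in $[0,1]$ by
\[
g(y,i)=\begin{cases}
1&\text{if }e(y)>r_i/2,\\
2^{i_P}e(y)^z/f&\text{if }e(y)\le r_i/2\text{ and }i\ge i_P,\\
0&\text{otherwise.}
\end{cases}
\]
Let $W$ be the sum of $g(y,i)$ over all pairs such that $y$ is nominated at level $i$. Put $\mu=\OPT/f$.

\begin{claim}\label{cl:mgf}
There is a constant $C_0$ such that $\E[e^W]\le e^{C_0\mu}$.
\end{claim}

\begin{proof}
Condition on the masks and the graphs. The nominations are then independent. At level $i$, a point $y$ lies in at most one chosen neighborhood, and it is nominated with probability at most $4|\mask_i(y)|/M$, where $|\cdot|$ counts ones. Since $e^t\le1+2t$ on $[0,1]$, the conditional expectation of $e^W$ is at most $e^{2W'}$, where
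\[
W'=\frac4M\sum_{y,i}g(y,i)\,|\mask_i(y)| .
\]
Group the terms of $W'$ by point and bit position. This writes $W'$ as a sum of independent variables with values in $[0,4(\ell+1)/M]\subseteq[0,1]$. Since $e^{2t}\le1+7t$ on $[0,1]$, we get $\E[e^{2W'}]\le e^{7\E W'}$. Finally, summing two geometric series gives $\sum_i2^{-i}g(y,i)\le(2^{z+1}+2)\,e(y)^z/f$, so $\E W'=O(\mu)$.
\end{proof}

Let $C_1=401C_0$. Markov's inequality applied to $e^W-1$ gives
\[
\Pr\bigl[W\ge\tfrac12+C_1\mu\bigr]\le\frac{e^{C_0\mu}-1}{e^{1/2+C_1\mu}-1}\le2C_0\mu\,e^{-400C_0\mu}=:\epsilon(f).
\]
Since $\mu e^{-a\mu}\le2\int_{\mu/2}^\mu e^{-at}\,dt$ for $a>0$, we have $\sum_j\epsilon(2^jf)\le4C_0/(400C_0)=0.01$.

\paragraph{Completing the Proof.}
Assume that $\mathcal E$ holds, $F\le\OPT$ and $W<\frac12+C_1\mu$. There are at most $W$ stray centers. By Claim~\ref{cl:proper}, at least $K-W-\mu$ clusters are served. As there are at most $k$ clusters, $K-k<\frac12+(C_1+1)\mu$. The left side is an integer, so $K-k\le2(C_1+1)\mu$. This is the first bound in (c).

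If $P$ is served by $y$ at level $i$, then $\rho(x)\le e(x)+e(y)$ for all $x\in P$. By \eqref{eq:size},
\[
|P|\,e(y)^z\le4f\,g(y,i)+2^{z+1}\OPT_P .
\]
The served clusters therefore contribute $O(\OPT+fW)$ to $\sum_x\rho(x)^z$. At most $k-K+W+\mu$ clusters are not served. Those that are covered contribute $O(f+\OPT_P)$ each, by \eqref{eq:covered}. The rest contribute $O(F)$ in total, by Claim~\ref{cl:cover}. Since $fW=O(f+\OPT)$, the second bound in (c) follows.\qed

\section{Efficient Search and Assignment}\label{sec:time}

In this section we prove Lemmas~\ref{lm:search} and~\ref{lm:assign}. We start by showing that a call to \Test{} is cheap once its sketch is available.

\begin{lemma}\label{lm:test-time}
Given its input sketch, $\Test(f)$ computes the centers, sites and owners in expected time $O(T/\ell^{1/4})$.
\end{lemma}

\begin{proof}
We stop generating the masks of a point when they become zero. The expected value of $\sum_i|X_i|$ is at most $n\sum_i\min\{1,M2^{-i}\}=O(n\log\ell)$. The deep sketches are evaluated only on deep points, at expected cost $O(\ell\cdot w(X)/\ell^3)$. Preprocessing takes time $O(\ell\sqrt n)$, and by (H2) the cells are listed in expected time $O(n\log^3\ell)$. If the call does not abort, we list the keys once for each distinct cell. The expected number of such cells is at most $\min\{k\ell^{2z+3},O(n\log\ell)\}$, so this takes time $O(T/\ell^{1/4})$ by \eqref{eq:budget}.

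Each level is now represented by incidences between points and cells, and between cells and keys. The remaining work is linear in the number of incidences. To compute the ORs, pass the masks from points to cells to keys and back. To test for adjacency to a growing set of points, let each inserted point mark its cells, let each newly marked cell mark its keys, and let each newly marked key flag all its cells. A point is adjacent to the set exactly when one of its cells is flagged, and each flag can record a witness.

In Step 3 the growing set is the union of the chosen neighborhoods. These neighborhoods are disjoint, so listing them traverses each incidence $O(1)$ times. In Step 4 it consists of the earlier centers and the heavy points of greater levels. The witnesses determine the owners.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:search}}

We refer to a price $2^jf_0$, for $j\in\Z$, by its \emph{scale} $(2^jf_0)^{1/z}$. After the first call, which uses a fresh sketch of $X$, we maintain an interval $[R_{\rm lo},R_{\rm hi}]$. Its endpoints start at the scales of $f_0$ and $2^Jf_0$. To \emph{try} a scale $R$ means the following. If $R_{\rm lo}<R<R_{\rm hi}$, call \Test{} at $R$, and set $R_{\rm hi}=R$ if it accepts and $R_{\rm lo}=R$ otherwise. If $R$ is outside this open interval, do nothing. We stop when the endpoints are consecutive scales.

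Binary search makes $O(\log\ell)$ calls, which is affordable by Lemma~\ref{lm:test-time}. What we must avoid is sketching all of $X$ for each call.

\paragraph{Proxies.}
We maintain a set $Y$ of \emph{active} points and a disjoint set of \emph{frozen} points; together they are the \emph{proxies}. Each $x\in X$ has a proxy $\pi(x)$. Initially $Y=X$ and $\pi(x)=x$. There are two invariants:
\begin{itemize}
\item $\|x-\pi(x)\|\le R_{\rm lo}/\ell^8$ for all $x\in X$;
\item each frozen point is at distance more than $\ell R_{\rm hi}$ from every other proxy.
\end{itemize}

To call \Test{} at scale $R$, draw a sketch with range $\beta=\ell R$ and evaluate it only on $Y$. Give each frozen point a fresh uniformly random vector in $\{\frac14,\frac34\}^m$. By a Chernoff bound, with probability $1-n^{-2}$ each such vector has $|\cdot|_m$-distance in $[\frac18,\frac12]$ from the vector of every other proxy. We count this event as part of the success of the sketch. The true distances of these pairs exceed $\beta$, so they satisfy \eqref{eq:serve}. Finally, let each $x$ copy the vector of $\pi(x)$. The additive error is then at most $\theta\beta/\ell^{30}+2R/\ell^8\le\theta R/\ell^4$. Thus we obtain a sketch of $X$ serving $[R/\ell^4,R]$ in expected time $O(w(Y)+n\log\ell)$.

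\paragraph{One Round.}
The search repeats the following steps.
\begin{enumerate}
\item If $|Y|\ge2$, pick a point of $Y$ with probability proportional to its weight, and compute the distance $\nu$ to its nearest neighbor in $Y$. If $\nu>0$, try the largest scale $R^-<\nu/\ell^3$ and then the smallest scale $R^+\ge\nu\ell^{11}$.
\item Try the middle scale of the interval, as in binary search.
\item If $R_{\rm hi}\le4\ell^{14}R_{\rm lo}$, sketch all of $X$ with range $\ell R_{\rm hi}$ and finish by binary search. This one sketch serves all remaining calls.
\item Sketch $Y$ and list its cells at radius $\ell^3R_{\rm hi}$. Freeze every point that shares no cell with another point of $Y$.
\item Sketch the remaining $Y$ and list its cells at radius $R_{\rm lo}/\ell^9$. Join each point that shares a cell with another point to one such point. Take a spanning forest of these edges and color it with two colors. Remove the color class of larger weight from $Y$, and replace each removed point, as a proxy, by one of its neighbors in the forest.
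\end{enumerate}

Because of Step 2, there are $O(\log\ell)\le\ell$ rounds. By (H1), Step 5 moves each $\pi(x)$ by at most $R_{\rm lo}/\ell^9$, and Step 4 freezes only points at distance more than $\ell R_{\rm hi}$ from the rest of $Y$. The interval and the set of proxies only shrink, so both invariants are maintained. Apart from the calls to \Test{} and the final sketch, a round takes expected time $O(w(Y)+n\log^2\ell)$.

It remains to show that $w(Y)$ decreases geometrically. A single active point is frozen in Step 4, so let $|Y|\ge2$. Order $Y$ by nearest neighbor distance. With probability at least $1/2$, the points with distance at most $\nu$ and the points with distance at least $\nu$ each have weight at least $w(Y)/4$. Suppose that this happens and that the search does not finish in Step 3.

If $\nu>0$, then neither $R^-$ nor $R^+$ lies strictly inside the interval, and $R^+\le4\ell^{14}R^-$. Hence $R_{\rm hi}\le R^-$ or $R_{\rm lo}\ge R^+$. Including the case $\nu=0$, one of the following holds.
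\begin{itemize}
\item $\nu>\ell^3R_{\rm hi}$. By (H1), Step 4 freezes all points with nearest neighbor distance at least $\nu$.
\item $\nu\le\theta R_{\rm lo}/\ell^9$. By (H1), all points with nearest neighbor distance at most $\nu$ survive Step 4, as do their nearest neighbors, and they enter the forest in Step 5.
\end{itemize}
Either way, $w(Y)$ drops by at least one eighth. The expected active weight in round $t$, taken as zero once the search has finished, is therefore at most $(15/16)^{t-1}w(X)$. Summing over the rounds gives expected time $O(T)$.\qed

\subsection{Proof of Lemma~\ref{lm:assign}}

We use the radii $2^jR$ for $j\in\Z$, each with its own hashing scheme. Given a set of sites and a radius $r$, we store in a dictionary the keys of all cells of those sites $p$ with $r(p)\le r$. A \emph{query} for $x$ looks up $\probes(u(x))$. If it finds a site, it returns the owner of that site, which by (H4) is within distance $O(Dr)$ of $x$. A \emph{scan from $s$} queries the radii $r\ge s$ in increasing order until one succeeds.

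Let $p$ be the site attaining $\rho(x)$, suppose that $p$ is among the sites searched, and put $t=\max\{s,\rho(x)\}$. By (H3), the query at the first radius $r\ge t$ succeeds with probability at least $1-\eta$. By (H1), the query at the first radius $r\ge t/\theta$ always succeeds. The last radius $\tilde r$ of the scan therefore satisfies
\begin{equation}\label{eq:scan}
\tilde r\le2\ell^2t\qquad\text{and}\qquad\E[\tilde r^{\,z}]=O(t^z).
\end{equation}

\paragraph{Assigning One Point.}
Given a starting value $s_x\ge(f/n)^{1/z}$, we run two scans. The first searches all sites, starting from $R/\ell^9$, and returns a center at some distance $\dist_1(x)$, which we compute. The second searches only the sites that are deep points, starting from $s_x$, and is abandoned when the next radius would exceed $\dist_1(x)$. We assign $x$ to the closest center found, at distance $\dist(x)$.

\begin{claim}\label{cl:assign}
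We have $\E[\dist(x)^z]=O(D^z)(s_x^z+\rho(x)^z)$. Moreover, $\dist(x)$ and all radii of the second scan are at most $\ell^3\max\{s_x,\rho(x)\}$.
\end{claim}

\begin{proof}
Recall that $D=O(\sqrt\ell)$. If $\rho(x)\ge R/\ell^9$, the claim follows from \eqref{eq:scan} for the first scan. If $p$ is deep, it follows from \eqref{eq:scan} for the second scan, since abandoning that scan means that $\dist_1(x)<\tilde r$.

In the remaining case, $p$ is not deep and $r(p)\le\rho(x)<R/\ell^9$. All shallow radii are at least $R/\ell^4$, so $p$ must be a center opened at a shallow level. Any two centers are non-adjacent at the level of the later one, whose radius is the larger. By (H1), every other center is thus at distance more than $\theta R/\ell^4=R/\ell^6$ from $p$. By \eqref{eq:scan}, the first scan returns a center within distance $O(DR/\ell^7)=o(R/\ell^6)$ of $x$, and hence of $p$. This center must be $p$, so $\dist_1(x)=\rho(x)$.
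\end{proof}

\paragraph{Building the Dictionaries.}
Since $\rho(x)\le R$, the first scans use only radii in $[R/\ell^9,2\ell^2R]$, and the second scans use only radii in $[(f/n)^{1/z},\ell^3R]$. Cut the radii into \emph{windows} of $\lceil\log_2\ell\rceil$ consecutive values, and draw one sketch for each window. All sites are sketched in $O(1)$ windows, and the deep sites in $O(\ell)$ windows. By Lemma~\ref{lm:test}(a), this takes expected time $O(w(X))$. By the same property and our bound on the number of sites, at most $\min\{k\ell^{2z+5},n\ell^{1/8}\}$ pairs of a site and a radius are stored. By (H2) and \eqref{eq:budget}, the dictionaries are built in expected time $O(T)$. Afterwards, a point $x$ spends expected time $O(w(x))$ in each window that it visits.

\paragraph{Choosing the Starting Values.}
Let $S=\sum_x\rho(x)^z$. We estimate $S$ by a trial run. Sample each point independently with probability $1/\ell$, and assign the sampled points using $s_x^z=f/n$. Each visits $O(\ell)$ windows, so this takes expected time $O(T)$. Put
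\[
V=f+\ell^{-3z}\sum_{x\text{ sampled}}\dist(x)^z .
\]
Claim~\ref{cl:assign} gives $V\le2f+S$. Conversely, $S\le\ell^{3z+2}V$ with probability at least $1-4/\ell$. This is clear if $S\le\ell^2f$. Otherwise, the sum of $\rho(x)^z$ over the sample has mean $S/\ell$ and variance at most $fS/\ell$. By Chebyshev's inequality it is at least $S/(2\ell)$ with the stated probability, and $\dist(x)\ge\rho(x)$.

Now draw fresh hashing schemes and assign all points using
\[
s_x^z=\frac fn+\frac{V\,w(x)}{w(X)} .
\]
Since $\sum_xs_x^z\le3f+S$, Claim~\ref{cl:assign} bounds the expected cost by $O(D^z)(f+S)$. By the same claim, the number of windows that $x$ visits is at most
\[
O(1)+\Bigl(\log_\ell\frac{\rho(x)}{s_x}\Bigr)^+\le O(1)+\frac{\rho(x)^z}{\ell^{3z+2}\,s_x^z}.
\]
Multiplying by $w(x)$ and summing gives $O(w(X))+w(X)\,S/(\ell^{3z+2}V)$, which is $O(w(X))$ if the estimate succeeded. Markov's inequality now gives the time bound.\qed

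\section{Data Structures for Fast Sketching and Hashing}\label{sec:ds}

It remains to prove Lemmas~\ref{lm:sketch} and~\ref{lm:hash}. Sketches, cells and keys are all vectors with $O(\ell)$ coordinates. Each coordinate takes one of $\ell^{O(1)}$ values, with an absolute constant in the exponent. We cut the coordinates into $B=O(\log\ell)$ \emph{blocks} of length $\Theta(\ell/\log\ell)$, short enough that a block has at most $n^{1/8}$ possible values. A block fits in a word, and a table indexed by one or two blocks has at most $n^{1/4}$ entries. All tables below are built in time $n^{1/4}\ell^{O(1)}=O(\sqrt n)$.

\subsection{Proof of Lemma~\ref{lm:sketch}}

We use Fourier features with random \emph{sign} frequencies, so that the randomness for one input coordinate fits in $O(1)$ words. Such features are periodic in each coordinate, which could map distant points to the same sketch. To prevent this, we first apply a map that makes all coordinate differences small.

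\paragraph{Construction.}
Let $\varphi(t)=(1-|t|)^+$. For all $a,b\in\R$,
\begin{equation}\label{eq:tent}
\tfrac12\min\{1,(a-b)^2\}\le\sum_{q\in\Z}\bigl(\varphi(a-q)-\varphi(b-q)\bigr)^2\le2(a-b)^2 .
\end{equation}
The upper bound holds because $a\mapsto(\varphi(a-q))_{q}$ is a polygonal path of speed $\sqrt2$. For the lower bound there are three cases. If $a$ and $b$ lie in one interval $[q,q+1]$, the sum is $2(a-b)^2$. If $a=q-s$ and $b=q+t$ with $s,t\in[0,1]$, it is $s^2+t^2+(s-t)^2\ge(s+t)^2/2$. Otherwise the two vectors have disjoint supports, and the sum is at least $1$.

For $j\in[d]$ and $q\in\Z$, define $\Phi(x)_{j,q}=\varphi(x_j/\beta-q)-\varphi(-q)$. The vector $\Phi(x)$ has at most $3\,\nnz(x)$ non-zero entries. Let $m'=m/2$, and let $\xi_1,\dots,\xi_{m'}$ be independent uniform sign vectors indexed by the pairs $(j,q)$. The $m'$ signs of a pair are drawn when first needed and kept in a dictionary. The ideal sketch $\psi^*(x)$ has the coordinates
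\[
\tfrac12+\tfrac14\cos\langle\xi_s,\Phi(x)\rangle\quad\text{and}\quad\tfrac12+\tfrac14\sin\langle\xi_s,\Phi(x)\rangle,\qquad s=1,\dots,m'.
\]

\paragraph{Distortion.}
Fix $x\ne y$ in $\R^d$, and put $v=\Phi(x)-\Phi(y)$ and $\alpha=\min\{1,\|v\|^2\}$. Then $\|v\|_\infty\le1$. By \eqref{eq:tent}, we have $\|v\|^2\le2\|x-y\|^2/\beta^2$ and $\alpha\ge\frac12\min\{1,\|x-y\|^2/\beta^2\}$. Let $L_s=2-2\cos\langle\xi_s,v\rangle$, and let $\bar L$ be the average of the $L_s$. Then $|\psi^*(x)-\psi^*(y)|_m^2=\bar L/32$.

For the upper bound, use $L_s\le\langle\xi_s,v\rangle^2$ and the sub-Gaussian estimate $\E\exp(\langle\xi_s,v\rangle^2/(4\|v\|^2))\le\sqrt2$. They give $\Pr[\bar L>4\|v\|^2]\le(\sqrt2/e)^{m'}$.

For the lower bound, note that $0\le\cos t\le e^{-t^2/2}$ for $|t|\le1$. Hence
\[
\E L_s=2-2\prod_{j,q}\cos v_{j,q}\ge2\bigl(1-e^{-\|v\|^2/2}\bigr)\ge\tfrac34\alpha,\qquad \E L_s^2\le\min\{16,3\|v\|^4\}\le16\alpha^2 .
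\]
For i.i.d.\ nonnegative variables, $\Pr[\bar L\le\frac12\E L_s]\le\exp(-m'(\E L_s)^2/(8\,\E L_s^2))$~\cite{Mau03}. So $\bar L\ge\frac38\alpha$ except with probability $e^{-\Omega(m)}$. By a union bound, with probability at least $1-n^{-2}$ all $x,y\in X$ satisfy
\[
\tfrac1{14}\min\{\|x-y\|,\beta\}\le\beta\,|\psi^*(x)-\psi^*(y)|_m\le\|x-y\| ,
\]
where we used $3/512>1/14^2$. Any $\psi$ that agrees with $\psi^*$ up to $\ell^{-33}$ in each coordinate then satisfies \eqref{eq:serve} for all $r\ge\beta/\ell^{30}$.

\paragraph{Evaluation.}
Let $w=w(x)$. Round each non-zero entry of $\Phi(x)/(2\pi)$ to a multiple $a_t2^{-b}$, where $b=\lceil41\log_2w\rceil$. The rounding errors sum to $O(\ell^{-40})$. Write the signs of entry $t$ as $2\omega_t-\mathbf 1$ with $\omega_t\in\{0,1\}^{m'}$. We need the inner products only modulo $2\pi$. So we may take $0\le a_t<2^b$, and the task is to compute the vector $2\sum_ta_t\omega_t-(\sum_ta_t)\mathbf 1$ modulo $2^b$.

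We store a vector of $m'$ integers of $h$ bits as $h$ \emph{slices}, where slice $i$ holds the $i$-th bit of every integer. A slice occupies $O(1)$ words. Two such vectors can therefore be added, by the schoolbook method, with $O(h)$ bitwise operations. Summing $N$ vectors from $\{0,1\}^{m'}$ along a balanced binary tree takes time $O(\sum_hhN/2^h)=O(N)$.

Write each $a_t$ in base $2^{\lfloor(\log_2w)/2\rfloor}$; it has $O(1)$ digits. For each digit position, group the entries by the value of that digit, and sum the vectors $\omega_t$ within each group. This takes time $O(w)$ and leaves $O(\sqrt w)$ sums. Multiply each sum by its digit and place value using $O(b)$ shifted additions, and add the results. The total time is $O(w+\sqrt w\,b^2)=O(w)$, which also covers doubling and subtracting $(\sum_ta_t)\mathbf 1$.

The top $\lceil40\log_2\ell\rceil$ slices determine all the angles up to $O(\ell^{-40})$. For each block, we collect its bits from these slices and look up the rounded sines and cosines in a table. This takes a further $O(B\log\ell)=O(w)$ time.\qed

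\subsection{Proof of Lemma~\ref{lm:hash}}

Let $\sigma=r/\beta\in[\ell^{-30},\ell^{-1}]$.

\paragraph{Cells.}
Take a uniformly shifted grid in $\R^m$ with side $\lambda=\sigma/56$. Let $u(x)$ be the grid cell containing $\psi(x)$, and let $\cells(x)$ consist of the cells that meet the cube $\psi(x)+[-\lambda/m,\lambda/m]^m$. This set is a product over the blocks, so it can be listed from tables in time $O(B)$ per cell. We identify a cell with its midpoint, which lies in $[\frac15,\frac45]^m$.

If $\|x-y\|\le\theta r$, then \eqref{eq:serve} gives $\|\psi(x)-\psi(y)\|_\infty\le2\theta\sigma\sqrt m\le\lambda/m$. Hence $u(y)\in\cells(x)$. Moreover, all cells of all such $y$ meet one cube of side $4\lambda/m$, and this cube meets $(1+4/m)^m\le e^4$ cells in expectation. If $x$ and $y$ have a common cell, then $|\psi(x)-\psi(y)|_m\le2\lambda$, so \eqref{eq:serve} gives $\min\{\|x-y\|,\beta\}\le r/2+14\theta r<r$. This proves (H1) and (H2).

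\paragraph{Keys.}
Let $N=\lfloor\tau\ln\Gamma/(m\sigma^2)\rfloor$ for a constant $\tau\in(0,1)$ to be chosen below. Then $1\le N\le\ell^{60}$. To a cell $u$ we associate the product distribution $\mu_u$ on $\{0,\frac1N,\dots,1\}^m$ whose $j$-th coordinate is $\mathrm{Bin}(N,u_j)/N$. Let $\mu_{u,b}$ be its marginal on block $b$.

For each block $b$ and each possible outcome $p$ on that block, draw an independent exponential variable $E_{b,p}$ of mean one. The cell $u$ \emph{ranks} the outcomes on block $b$ in increasing order of $E_{b,p}/\mu_{u,b}(p)$, starting with rank $1$. The ranking depends only on block $b$ of $u$, so we tabulate all rankings, together with the squared distances from the outcomes to that block of $u$. Let $h(u)$ be the vector that has rank $1$ in every block.

For a threshold $\Lambda\ge1$, a vector $p$ is a key of $u$ if the product of its $B$ ranks is at most $\Lambda$ and
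\begin{equation}\label{eq:filter}
|p-u|_m\le N^{-1/2}+2\sigma .
\end{equation}
The vector $h(u)$ is a probe of $u$ if it satisfies \eqref{eq:filter}. We repeat this construction $\lceil\ell^{1/8}\rceil$ times independently, and tag each key and probe with its repetition. Finally, we add $u$ itself, with a separate tag, as both a key and a probe.

If $x$ and $y$ are adjacent, then \eqref{eq:filter} gives $|\psi(x)-\psi(y)|_m\le2N^{-1/2}+4\sigma+2\lambda=O(\sigma\sqrt{\ell/\log\Gamma})$. By \eqref{eq:serve}, $\min\{\|x-y\|,\beta\}\le Dr$ for a suitable $D=O(\sqrt{\ell/\log\Gamma})$. Since $\beta\ge\ell r>Dr$, this proves (H4).

\paragraph{Close Pairs.}
Let $\|x-y\|\le r$. Fix the grid and put $u=u(x)$ and $v=u(y)$, so that $|u-v|_m\le(1+\theta)\sigma+\lambda\le2\sigma$. Let $a_b^2=7N\sum_j(u_j-v_j)^2$, where the sum is over block $b$. By the binomial theorem,
\[
\sum_p\frac{\mu_{u,b}(p)^2}{\mu_{v,b}(p)}=\prod_{j\in\text{block }b}\Bigl(1+\frac{(u_j-v_j)^2}{v_j(1-v_j)}\Bigr)^N\le e^{a_b^2}.
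\]
By Lemma~\ref{lm:rank} below, $h(u)$ has distribution $\mu_u$, and the rank that $v$ gives to block $b$ of $h(u)$ has expectation at most $e^{a_b^2+a_b}$.

We have $\sum_ba_b^2\le28Nm\sigma^2\le28\tau\ln\Gamma$. Since $\Gamma\ge\ell$, we also have $B\le B_0\ln\Gamma$ for an absolute constant $B_0$. By the Cauchy--Schwarz inequality,
\[
\sum_b(a_b^2+a_b)\le\tau'\ln\Gamma,\qquad\text{where }\tau'=28\tau+\sqrt{28\tau B_0}.
\]
Set $\Lambda=4\Gamma^{\tau'}$. The blocks are independent, so by Markov's inequality the product of these ranks exceeds $\Lambda$ with probability at most $1/4$. Also $\E|h(u)-u|_m^2\le1/(4N)$, so $|h(u)-u|_m>N^{-1/2}$ with probability at most $1/4$. If neither event occurs, then $h(u)$ is a probe of $u$ and a key of $v$. Each repetition thus succeeds with probability at least $1/2$, which proves (H3).

\paragraph{Running Time.}
For $s>1$, let $\zeta(s)=\sum_{t\ge1}t^{-s}$. The number of $B$-tuples of positive integers with product at most $\Lambda$ is at most
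\[
\Lambda^s\zeta(s)^B\le4^s\,\Gamma^{s\tau'+B_0\ln\zeta(s)} .
\]
Choose the constant $s$ so that $B_0\ln\zeta(s)\le\delta/2$, and then choose $\tau$ so that $s\tau'\le\delta/2$. There are then $O(\Gamma^\delta)$ tuples, and we list them during preprocessing. Turning a tuple into a vector, checking \eqref{eq:filter} and accessing a dictionary take time $O(B)$. Since $B\lceil\ell^{1/8}\rceil=O(\ell^{1/4})$, the stated time bounds follow.\qed

\subsection{A Helper Lemma}

The following variant of the Poisson matching lemma~\cite{LA21} gives a bound that tends to $1$ as the two distributions approach each other. We need this because the bound is multiplied over $B$ blocks.

\begin{lemma}\label{lm:rank}
Let $\mu,\nu$ be distributions with full support on a finite set, and suppose that $\sum_p\mu(p)^2/\nu(p)\le e^{a^2}$ with $a\ge0$. Let the $E_p$ be independent exponential variables of mean one, and let $h$ minimize $E_p/\mu(p)$. Then $h$ has distribution $\mu$, and its expected rank in the increasing order of $E_p/\nu(p)$ is at most $e^{a^2+a}$.
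\end{lemma}

\begin{proof}
Let $S=\min_pE_p/\mu(p)$. By the standard properties of exponential variables, $h$ has distribution $\mu$, and $S$ is independent of $h$ with mean one. Given $h=p$ and $S=s$, the variables $E_q-s\mu(q)$ for $q\ne p$ are exponential with mean one. Put $\kappa_p=\mu(p)/\nu(p)$. Then $q$ precedes $p$ in the second order exactly when $E_q<s\kappa_p\nu(q)$. This has conditional probability at most
\[
s\bigl(\kappa_p\nu(q)-\mu(q)\bigr)^+\le s(\kappa_p-1)^+\nu(q)+s\bigl(\nu(q)-\mu(q)\bigr)^+ .
\]
Let $t$ be the total variation distance between $\mu$ and $\nu$, and let $\chi^2=\sum_p\nu(p)(\kappa_p-1)^2\le e^{a^2}-1$. Summing over $q$ and averaging over $s$ and $p$, the expected rank is at most
\[
1+t+\sum_p\nu(p)\,\kappa_p(\kappa_p-1)^+\le1+2t+\chi^2 .
\]
By the Cauchy--Schwarz inequality, $2t\le\chi\le ae^{a^2/2}$. The expected rank is therefore at most $(1+a)e^{a^2}\le e^{a^2+a}$.
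\end{proof}

\section{Conclusion and Limitations}

In time $O(\nnz(X)+n\log n)$, the $k$-means problem can be approximated within $O(\log k/\log\log k)$ for all $k$, and within a constant for $k\le n^{1-\varepsilon}$. This determines the answer to the question of~\cite{CHH23} up to a constant factor in the latter range.

We do not obtain a constant ratio for all $k$, and we prove no lower bound. There is an obstacle at $k=n-1$, where an $\alpha$-approximate clustering yields a $\sqrt\alpha$-approximate closest pair. A ratio of $o(\log n/\log\log n)$ in our running time would therefore improve on the LSH tradeoff for that problem.

Our result is theoretical. The constants are large, the analysis needs $n$ to be very large, and the running time relies on floors, bitwise operations and table lookups. \prone{} is much simpler and has been tested on real data, whereas we have not implemented our algorithm. Finding a comparably simple algorithm with our guarantees remains open.

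\end{document}
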